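# INTERPOLATION SETS DETERMINE THE RATE-DISTORTION FUNCTION OF LEARNING UNDER LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The information needed to learn a Bayesian classifier can be bounded from below by the entropy of its posterior at finitely many points, less a penalty per point. It is shown that the best bound of this form is also achievable. For every log-concave prior on the posterior function, every data distribution and every tolerance, it gives the total variation rate-distortion function to within a factor 5.88 in the tolerance. For Gaussian priors the factor is $2e/\pi$, which is optimal. Two consequences are derived: the rate-distortion function is equivalent to an integral of the interpolation dimension over scales, and suitably placed labels form a near-optimal code. The results are applied to Gaussian process classifiers.

*Index Terms*—Supervised Learning; Rate-Distortion Theory; Interpolation Dimension; Log-Concave Priors.

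## 1. INTRODUCTION

In Bayesian classification the class posterior $W(x;\theta)$ is a random function, and a training set is a lossy description of it. The rate-distortion function $R(\epsilon)$ is the least information that a description must carry to determine $W$ within total variation $\epsilon$. It is hard to evaluate, because the values of $W$ are dependent and total variation, unlike squared error, cannot be diagonalized.

Nokleby, Beirami and Calderbank [1] proposed bounding it by sampling. They take a smallest set $S$ whose samples $W_S$ determine $W$, call $|S|$ the interpolation dimension, and arrive at the expression $h(W_S)+|S|\log(1/\epsilon)$. They also suggest choosing $S$ to maximize the entropy. The expression needs adjustment, since a small average error does not force a small error on $S$. Their sequel [2] uses worst-case error, or averages over many sets. Its upper bound [2, Theorem 2] involves the interpolation dimension but not the entropy, so the gap can be arbitrarily large. Later rate-distortion analyses of learning [3, 4] proceed by other means.

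We ask whether sampling loses anything. *Can a posterior be expensive to describe even though no finite set of its values has large entropy?* We let the tolerance vary with $x$, maximize over sets of all sizes, and call the resulting bound $J(\epsilon)$. The main result is that, for log-concave priors,

$$R(C\epsilon)\le J(\epsilon)\le R(\epsilon)\qquad\text{for all }\epsilon>0. \tag{1}$$

The constant is universal, and the rate incurs no additive or multiplicative loss. The family may be infinite-dimensional. For Gaussian priors the best constant is $C=2e/\pi\approx1.73$.

The closest earlier results are the following. Marsiglietti and Kostina [5] bound the gap in Shannon's lower bound for scalar log-concave sources and for some vector sources. For Gaussian vectors with individual mean-square constraints, the determinant bound on the full set of coordinates is exact under a semidefinite condition [6], and [7] studies what happens when the condition fails. We show that the best subset is always within a factor $e$ in distortion. Choosing that subset is maximum entropy sampling [8]. At high resolution, the factor $e$ corresponds to Nikolov's comparison of largest determinants with optimal designs [9].

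The main new tool is an inequality that replaces the expansion of a determinant in principal minors when the prior is not Gaussian. We prove it by following the entropy-maximizing set while noisy measurements accumulate.

## 2. PRELIMINARIES

### 2.1. Background Review

Logarithms are natural, $\gamma$ is Euler's constant, and $\mathrm{mmse}(U|Z)=E\,\mathrm{Var}(U|Z)$. A vector without a density has differential entropy $h=-\infty$, and the empty vector has $h=0$. A random vector is *log-concave* if it has a log-concave density on some affine subspace. We use five known facts.

**(F1)** Affine images and independent products of log-concave vectors are log-concave. Integrating out variables preserves log-concavity of a function [10]. A density proportional to $e^{-\alpha|u|^2/2}$ times a log-concave function has covariance at most $\alpha^{-1}I$ [11].

**(F2)** If $\phi$ is log-concave and integrable on $(0,\infty)$, then $q\mapsto\Gamma(q+1)^{-1}\int_0^\infty r^q\phi(r)\,dr$ is log-concave on $(-1,\infty)$ [12].

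**(F3)** Let $U$ have all moments, and let $M=\sqrt\alpha\,U+\xi$ with independent standard Gaussian noise $\xi$. Put $g(\alpha)=I(U;M)$ and $\Sigma=\mathrm{Cov}(U|M)$. Then $g'=\frac12E\,\mathrm{tr}\,\Sigma$ and $g''=-\frac12E\,\mathrm{tr}\,\Sigma^2$ [13, 14]. The first identity also holds conditionally on side information.

**(F4)** There is a universal $c_0$ such that every $U\in\mathbb R^k$ with a log-concave density satisfies
$$\left|h(U)-\tfrac12\log\det\mathrm{Cov}(U)\right|\le c_0k.$$
This is the slicing theorem of Klartag and Lehec [15], in the entropic form of [16]. Only Theorem 4 uses it.

**(F5)** If $Z$ has conditional law $P_U$ given $U$, and $U'$ is an independent copy of $U$, then [17]
$$-E_U\log E_{U'}\int\sqrt{dP_U\,dP_{U'}}\ \le\ I(U;Z)\ \le\ -E_U\log E_{U'}e^{-\mathrm{KL}(P_U\|P_{U'})}.$$

### 2.2. Problem Setup

Let $\theta$ be drawn from a prior on a standard Borel space. Test points are drawn from a distribution $\mu$ on $\mathcal X$. Unlike [1], we take $\mu$ not to depend on $\theta$.

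Write $W(x)=W(x;\theta)$ for the probability of label $0$ at $x$, and $W_S=(W(x))_{x\in S}$. To include Gaussian processes, we allow $W$ to be any jointly measurable real function for which $E|W(x)|$ is finite and $\mu$-integrable.

We call $W$ *log-concave* or *Gaussian* if every finite sample $W_S$ is. Log-concave examples include mixtures of fixed soft classifiers with Dirichlet weights whose parameters are at least one, and uniform priors on finite-dimensional convex families of posteriors.

For an observation $Z$ and a rule $\hat W(x)=\hat W(x;Z)$, define
$$\mathrm{TV}(W,\hat W)=2\int E|W(x)-\hat W(x)|\,d\mu(x),\qquad R(\epsilon)=\inf\{I(Z;\theta):\mathrm{TV}(W,\hat W)\le\epsilon\}.$$
The infimum runs over all observations and rules. In particular, any training set that achieves error $\epsilon$ carries at least $R(\epsilon)$ nats.

The following *discretization* reduces our arguments to finite $\mathcal X$. Let $s$ be positive and $\mu$-integrable, and let $\eta>0$. The space $L_1$ of the prior is separable. Hence there are finitely many disjoint measurable cells $A_i$, with points $x_i\in A_i$, such that

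- $E|W(x)-W(x_i)|\le\eta$ and $|s(x)-s(x_i)|\le\eta$ for $x\in A_i$;
- the integral of $E|W(x)|$ outside the cells is at most $\eta$.

Extend estimates at the $x_i$ to be constant on the cells and zero elsewhere. If $2E|W(x_i)-\hat W(x_i)|\le Cs(x_i)$ for all $i$, then
$$\mathrm{TV}(W,\hat W)\le C\left(\int s\,d\mu+\eta\right)+4\eta. \tag{2}$$
Quantizing the values $W(x_i)$ shows that $R$ is finite on $(0,\infty)$. It is convex by time sharing, and therefore continuous there.

## 3. TWO-SIDED INTERPOLATION BOUNDS

We begin with versions of the two quantities of [1] that are meaningful at a positive tolerance.

**Definition 1 (interpolation entropy)** For measurable $s:\mathcal X\to(0,\infty)$, let
$$H(s)=\sup_{S\text{ finite}}\Big[h(W_S)-\sum_{x\in S}\log\big(e\,s(x)\big)\Big],\qquad J(\epsilon)=\inf\Big\{H(s):\int s\,d\mu\le\epsilon\Big\}.$$
The empty set is allowed, so $H\ge0$.

**Definition 2 (interpolation dimension at tolerance $\epsilon$)** Let $f(\epsilon)$ be the least $|S|$ for which some rule that observes $Z=W_S$ has $\mathrm{TV}(W,\hat W)\le\epsilon$.

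The function $s$ divides the error among the test points. For $s\equiv\epsilon$, the bracket in Definition 1 is the expression of [1] with $e\epsilon$ in place of $\epsilon$.

A point omitted from a maximizing set has small conditional entropy. Our first lemma shows that its value can then be predicted.

**Lemma 1** If $(U,Z)\in\mathbb R\times\mathbb R^m$ has a log-concave density, then
$$\mathrm{mmse}(U|Z)\le\kappa\,e^{2h(U|Z)},\qquad \kappa=e^{2\gamma-2}.$$
If $(U,Z)$ is Gaussian, equality holds with $\kappa=1/(2\pi e)$.

**Proof.** The Gaussian statement is the formula for Gaussian entropy. In general, write the density as $e^{-V}$. Let $T$ be $V(U,Z)$ plus an independent unit exponential variable. Then $(U,Z,T)$ has density $e^{-\tau}$ on the convex set $\{(u,z,\tau):\tau\ge V(u,z)\}$.

Given $(Z,T)$, the variable $U$ is uniform on an interval. Its length $L=L(Z,T)$ is concave on the set where the interval is nonempty. Conditioning reduces entropy, so $h(U|Z)\ge E\log L$.

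For fixed $Z$ the intervals are nested. Two midpoints therefore differ by at most half the difference of the lengths, which gives
$$\mathrm{mmse}(U|Z)\le\frac{EL^2}{12}+\frac{\mathrm{Var}\,L}{4}=\frac{EL^2}{3}-\frac{(EL)^2}{4}. \tag{3}$$

By (F1), $\phi(r)=\int_{\{L>r\}}e^{-\tau}dz\,d\tau$ is log-concave. Since $(Z,T)$ has density $Le^{-\tau}$, we have $EL^q=(q+1)\int r^q\phi(r)\,dr$. By (F2), the function $\log[EL^q/\Gamma(q+2)]$ is concave in $q$, and it vanishes at $q=0$. Comparing its value at $1$ with its value at $2$, and then with its derivative at $0$, we get
$$EL^2\le\tfrac32(EL)^2,\qquad \log(EL/2)\le E\log L-(1-\gamma).$$
Thus (3) is at most $(EL/2)^2\le e^{2\gamma-2}e^{2h(U|Z)}$. ∎

Now let $\mathcal X$ be finite and $W$ log-concave, and take the applicable $\kappa$ from Lemma 1. For $t\in[0,\infty)^{\mathcal X}$, consider the measurements
$$M^t=\big(\sqrt{t_x}\,W(x)+\xi_x\big)_{x\in\mathcal X}$$
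with independent standard Gaussian noise. Define
$$\mathcal I(t)=I(W;M^t),\qquad v(x)=\kappa e^2s(x)^2,\qquad b(t)=\tfrac12\sum_xt_xv(x).$$

**Lemma 2** For every $t$,
$$\mathcal I(t)\le H(s)+b(t). \tag{4}$$
Moreover, if $g(\alpha)=\mathcal I(\alpha t)$, then $\alpha g'(\alpha)$ is nondecreasing, and
$$g(\alpha)+\alpha g'(\alpha)\le g(e\alpha). \tag{5}$$

**Proof.** For each $S$ such that $W_S$ has a density, including $S=\emptyset$, put
$$\psi_S(\alpha)=h(W_S)-\sum_{x\in S}\log(e\,s(x))+I(W;M^{\alpha t}\mid W_S).$$
Let $\psi=\max_S\psi_S$. Then $\psi(0)=H(s)$ and $\psi\ge\psi_\emptyset=g$. By the chain rule,
$$\psi_S(\alpha)=g(\alpha)+h(W_S\mid M^{\alpha t})-\sum_{x\in S}\log(e\,s(x)).$$

Suppose that $S$ attains the maximum at $\alpha$. We claim that
$$\mathrm{mmse}\big(W(x)\mid W_S,M^{\alpha t}\big)\le v(x)\qquad\text{for all }x. \tag{6}$$
If $W(x)$ is an affine function of $W_S$, the left side is zero. Otherwise $(W(x),W_S,M^{\alpha t})$ has a log-concave density. The inequality $\psi_{S\cup\{x\}}(\alpha)\le\psi_S(\alpha)$ then reads $h(W(x)\mid W_S,M^{\alpha t})\le\log(e\,s(x))$, and Lemma 1 gives (6).

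By (F3),
$$\psi_S'(\alpha)=\tfrac12\sum_xt_x\,\mathrm{mmse}\big(W(x)\mid W_S,M^{\alpha t}\big).$$
So $\psi$ is a maximum of finitely many Lipschitz functions. At almost every $\alpha$, its derivative equals that of a maximizing $\psi_S$, and is at most $b(t)$ by (6). Hence $g(1)\le\psi(1)\le H(s)+b(t)$, which is (4).

For the second part, apply (F3) to $U=(\sqrt{t_x}\,W(x))_x$. By (F1), the posterior covariance satisfies $0\preceq\Sigma\preceq\alpha^{-1}I$. Therefore $(\alpha g')'=\frac12E\,\mathrm{tr}(\Sigma-\alpha\Sigma^2)\ge0$. Integrating $g'(u)\ge\alpha g'(\alpha)/u$ over $[\alpha,e\alpha]$ gives (5). ∎

For a Gaussian vector with covariance $K$, inequality (4) also follows from the classical identity $\det(I+\mathrm{diag}(t)K)=\sum_S\det K_S\prod_{x\in S}t_x$. The proof above needs only a bound on one-dimensional conditional laws.

We can now meet the tolerances at all points with a single observation.

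**Theorem 1** Let $\mathcal X$ be finite and $W$ log-concave. For every $s$ there is a $t$ such that
$$I(W;M^t)\le H(s)\qquad\text{and}\qquad \mathrm{mmse}\big(W(x)\mid M^t\big)\le\kappa e^3s(x)^2\quad\text{for all }x.$$

**Proof.** The function $\mathcal I$ is continuous, and $\mathcal I(t)\le\frac12\sum_x\log(1+t_x\mathrm{Var}\,W(x))$. Hence $\mathcal I(t)-e\,b(t)$ attains its maximum over the orthant at some $t$.

By (F3), $\partial\mathcal I/\partial t_x=\frac12\mathrm{mmse}(W(x)\mid M^t)$. Increasing $t_x$ cannot increase the objective, so this error is at most $e\,v(x)$.

Stationarity under rescaling of $t$ gives $g'(1)=e\,b(t)$. By (5) and (4),
$$g(1)+e\,b(t)\le g(e)\le H(s)+e\,b(t).$$
Thus $g(1)\le H(s)$. ∎

The main result follows by averaging over test points.

**Theorem 2** For every $W$, $\mu$ and $\epsilon>0$, we have $J(\epsilon)\le R(\epsilon)$. If $W$ is log-concave, then also $R(C\epsilon)\le J(\epsilon)$, where
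$$C=2e^{\gamma+1/2}<5.88.$$
If $W$ is Gaussian, one may take $C=2e/\pi$.

**Proof.** The first inequality is Shannon's argument, as used in [1, 2]. Take $0<\eta<\epsilon$ and a rule with total variation at most $\epsilon-\eta$. Reset $\hat W$ to zero on the null set of points where its expected error is infinite, and put $s(x)=\eta+2E|W(x)-\hat W(x)|$. Every real variable satisfies $h(U)\le\log(2eE|U|)$. So whenever $h(W_S)$ is finite,
$$I(Z;\theta)\ge h(W_S)-h(W_S|Z)\ge h(W_S)-\sum_{x\in S}\log(e\,s(x)).$$
Hence $J(\epsilon)\le R(\epsilon-\eta)$. Let $\eta\to0$.

For the other inequality, take any $s$ with $\int s\,d\mu\le\epsilon$ and discretize. Restricting to finitely many points cannot increase $H(s)$. Apply Theorem 1 and estimate by the conditional mean. At each retained point,
$$2E|W(x)-\hat W(x)|\le2\sqrt{\kappa e^3}\,s(x)=2e^{\gamma+1/2}s(x).$$
If $W$ is Gaussian, the error is centered Gaussian with variance at most $e^2s(x)^2/(2\pi)$. The left side is then at most $(2e/\pi)s(x)$.

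In either case (2) gives $R(C(\epsilon+\eta)+4\eta)\le H(s)$. Let $\eta\to0$ and take the infimum over $s$. ∎

*Remark.* The log-concave case could also be deduced from the Gaussian case and (F4), with a constant depending on $c_0$. Some assumption on the prior is needed, since hard classifiers have $J\equiv0$.

Theorem 1 also applies to the problem of [6, 7].

**Corollary 1** Let $R_2(D)$ be the rate-distortion function of a Gaussian vector with covariance $K$ under individual mean-square constraints $D_x>0$. Then
$$\max_S\frac12\log\frac{\det K_S}{\prod_{x\in S}D_x}\ \le\ R_2(D)\ \le\ \max_S\frac12\log\frac{\det K_S}{\prod_{x\in S}(D_x/e)}.$$

**Proof.** The left side is Shannon's lower bound for a subvector. For the right side, use Theorem 1 with $e^2s(x)^2=2\pi D_x$. ∎

Neither Gaussian constant can be improved. The extremal data distributions are nearly isotropic, but their supports contain no basis with a large determinant.

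**Theorem 3** For every $C<2e/\pi$ there are a finite $\mathcal X$, a distribution $\mu$ and a Gaussian $W$ such that $R(C\epsilon)>J(\epsilon)$ for all small $\epsilon$. The same holds for a log-concave $W$ with values in $[0,1]$. The factor $e$ in Corollary 1 is also optimal.

**Proof.** Draw $N=d^3$ independent standard Gaussian points $x_i\in\mathbb R^d$. Let $\Delta$ be the largest absolute determinant of $d$ of them. Symmetrization and contraction [18] give
$$E\sup_{|u|=1}\Big|\frac1N\sum_i|x_i^Tu|-\sqrt{2/\pi}\Big|\le4\sqrt{d/N}.$$
A direct calculation gives $E\|\frac1N\sum_ix_ix_i^T-I\|_F^2=d(d+1)/N$.

A squared Gaussian determinant is a product of independent $\chi_j^2$ variables, $1\le j\le d$. Hence, for every positive integer $m$,
$$E\Delta^{2m}\le N^d\prod_{j=1}^d\prod_{i=0}^{m-1}(j+2i)\le N^d\big(d!\,(d+2m)^{2m}\big)^m.$$
Take $m=\lceil\sqrt d\rceil$. By Markov's inequality we can fix points such that, as $d\to\infty$,
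$$\frac1N\sum_i|x_i^Tu|\ge a|u|\ \text{ for all }u,\qquad \frac1N\sum_ix_ix_i^T\succeq(1-o(1))I,\qquad \log\Delta\le\frac d2\log\frac de+o(d), \tag{7}$$
where $a=\sqrt{2/\pi}-o(1)$.

Let $\mu$ be uniform on these points, and let $W(x)=\frac12+x^T\theta$. Take $\theta$ standard Gaussian, or uniform on a cube small enough that $W\in[0,1]$. For small constant $s=\epsilon$, the maximizing set is a basis. Thus
$$J(\epsilon)\le h(\theta)+\frac d2\log\frac de-d\log(e\epsilon)+o(d). \tag{8}$$

To bound $R$ from below, consider for $\lambda>0$ the function
$$y\mapsto\int\exp\Big(-\frac{2\lambda}N\sum_i|x_i^Tu-y_i|\Big)\,du .$$
It is even, and log-concave by (F1), so it is largest at $y=0$. By (7) it is at most $d!\,\omega_d/(2\lambda a)^d$, where $\omega_d$ is the volume of the unit ball.

Take any rule with total variation at most $C\epsilon$. Apply Gibbs' inequality conditionally on $Z$, with $y_i=\hat W(x_i)-\frac12$ and $\lambda=d/(C\epsilon)$. This gives
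$$h(\theta|Z)\le\lambda C\epsilon+\log\frac{d!\,\omega_d}{(2\lambda a)^d}=\frac d2\log\frac{2\pi e}d+d\log\frac{C\epsilon}{2a}+o(d).$$
Together with (8), we obtain
$$R(C\epsilon)-J(\epsilon)\ge d\log\frac{2e}{\pi C}-o(d).$$
The error term does not depend on $\epsilon$, so the right side is positive for large $d$.

For Corollary 1, take $\theta$ Gaussian and $D_x\equiv D$. By (7), meeting the constraints forces $E|\theta-E[\theta|Z]|^2\le(1+o(1))D$. Hence $R_2(D)\ge\frac d2\log(d/D)-o(d)$. With $c<e$ in place of $e$, and for small $D$, the upper bound would be at most $\frac d2\log(cd/(eD))+o(d)$. This is impossible for large $d$. ∎

We turn to the interpolation dimension. The penalty in [1] charges the same dimension for every scale between $\epsilon$ and $1$. The next theorem shows that charging each scale its own dimension accounts for the whole rate, including the entropy term.

**Theorem 4** There is a universal $c>0$ such that, for every log-concave $W$, every $\mu$ and every $\epsilon>0$,
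$$\int_{4\epsilon}^\infty f(u)\,\frac{du}u\ \le\ R(\epsilon)\ \le\ 4\int_{c\epsilon}^\infty f(u)\,\frac{du}u .$$

**Proof.** Let $H_0$ denote $H$ restricted to a finite subset of $\mathcal X$, and let $S_u$ attain $H_0(us)$. As a function of $\log u$, the quantity $H_0(us)$ is piecewise affine with slope $-|S_u|$, and it vanishes for large $u$. Therefore, for every $u_0>0$,
$$H_0(u_0s)=\int_{u_0}^\infty|S_u|\,\frac{du}u. \tag{9}$$

*Lower bound.* Take $s$ with $\int s\,d\mu\le\epsilon$ and discretize. By (6) at $\alpha=0$, observing $W_{S_u}$ gives $2E|W(x)-\hat W(x)|\le2e^\gamma u\,s(x)$ at each retained point. Since $2e^\gamma<4$, inequality (2) with small $\eta$ shows that $|S_u|\ge f(4u\epsilon)$ for all $u\ge1$. Apply (9) with $u_0=1$, take the infimum over $s$, and use $J\le R$.

*An exchange property.* Put $u_0=4e^{8c_0}$. Suppose that $S$ attains $H_0(r)$ for a tolerance function $r$. Suppose also that a rule observing $W_T$ has $2E|W(x)-\hat W(x)|\le r(x)/u_0$ on $S$. We claim that $|S|\le2|T|$.

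Discard redundant points so that $W_T$ has a density. Put $k=|S|$ and $m=|T|$, and assume $k>2m$. Let $U_x=W(x)/(e\,r(x))$ and $K=\mathrm{Cov}(U_S)$. Maximality gives $h(U_B)\le h(U_S)$ for every $B\subset S$. By (F4), $\det K_B\le e^{4c_0k}\det K$.

Let $K'$ be the residual covariance after linear regression of $U_S$ on $W_T$. The matrix $K-K'$ is positive semidefinite of rank at most $m$. The eigenvalues, in decreasing order, therefore satisfy $\lambda_j(K')\ge\lambda_{j+m}(K)$. It follows that
$$\sum_{|A|=k-m}\det K'_A\ \ge\ \prod_{j>m}\lambda_j(K)\ \ge\ \frac{\det K}{\sum_{|B|=m}\det K_B}\ \ge\ 2^{-k}e^{-4c_0k}.$$
So some $A\subset S$ of size $k-m$ has $\det K'_A\ge4^{-k}e^{-4c_0k}$. Applying (F4) to $(U_A,W_T)$ and to $W_T$ gives
$$h(U_A\mid W_T)\ge-k(\log2+4c_0)=-\tfrac k2\log u_0.$$
The assumed rule, however, gives $h(U_A\mid W_T)\le-(k-m)\log u_0$. This contradicts $k>2m$.

*Upper bound.* For $j\ge0$, choose a set and a rule attaining $f(2^j\epsilon)$. Let $s_j(x)=2E|W(x)-\hat W_j(x)|$ be the error of this rule. Put $s=\epsilon+\sum_j4^{-j}s_j$, so that $\int s\,d\mu\le3\epsilon$. On the null set where the series diverges, reset all the rules to zero, which makes $s$ finite everywhere.

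The exchange property gives $|S_u|\le2f(2^j\epsilon)$ whenever $u\ge4^ju_0$. Use (9) and take the supremum over finite subsets of $\mathcal X$:
$$J(3u_0\epsilon)\le H(u_0s)\le2\log4\sum_{j\ge0}f(2^j\epsilon)\le4\int_{\epsilon/2}^\infty f(u)\,\frac{du}u.$$
Theorem 2 completes the proof, with $c=1/(6u_0C)$. ∎

The relation between rate and dimension as $\epsilon\to0$ is classical [19]. For Gaussian sources under squared error, the efficiency of sampling is known from column subset selection [20] and sub-Nyquist coding [21]. Theorem 4 holds at every resolution, in total variation, and for all log-concave priors.

The observation in Theorem 1 uses Gaussian noise. Binary labels do as well up to a constant, which gives a converse to the necessary condition on training data proposed in [1].

**Theorem 5** Let $W$ be log-concave with values in $[\beta,1-\beta]$, where $\beta>0$, and let $\int s\,d\mu\le\epsilon$. There are an input distribution and a Poisson sample size for which the i.i.d. labeled training set $Z$ admits a rule with
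$$I(Z;\theta)\le H(s),\qquad \mathrm{TV}(W,\hat W)\le C_\beta\,\epsilon .$$
The constant $C_\beta$ depends only on $\beta$.

**Proof.** Discretize with $\eta=\epsilon$. Give each retained point the mass of its cell, so that $\sum_x\mu(x)s(x)\le2\epsilon$. Put $\rho=e/(\beta(1-\beta))$. By Cauchy–Schwarz, it suffices to obtain $I(Z;\theta)\le H(s)$ together with
$$\sum_x\frac{\mu(x)}{s(x)}\,\mathrm{mmse}(W(x)|Z)\le\frac\rho2\log(2\rho)\,\kappa e^3\sum_x\mu(x)s(x). \tag{10}$$

Maximize $\mathcal I(t)-e\,b(t)$ along the ray $t_x=\lambda\mu(x)/s(x)$, $\lambda\ge0$. If the maximizer is $\lambda=0$, the first-order condition gives (10) with no data. Otherwise $g'(1)=e\,b(t)$ and $g(1)\le H(s)$, as in Theorem 1.

Let $Z_\alpha$ contain a Poisson$(\alpha t_x)$ number of labels at each $x$, independently, and put $\tilde g(\alpha)=I(W;Z_\alpha)$. For two values $w,w'$ of $W$, write $\delta=\frac\alpha2\sum_xt_x(w_x-w'_x)^2$. The corresponding laws of $M^{\alpha t}$ have relative entropy $\delta$. Those of $Z_\alpha$ have Hellinger affinity at most $e^{-\delta}$ and relative entropy at most $\delta/(\beta(1-\beta))$.

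The two sides of (F5) now give $g(\alpha)\le\tilde g(\alpha)$. For a reverse bound, let $\alpha'=\alpha/(\beta(1-\beta))$. Compare the law of $Z_\alpha$ under $W$ with its law under $E[W|M^{\alpha't}]$. With (5), this yields
$$\tilde g(\alpha)\le g(\alpha')+I(W;Z_\alpha\mid M^{\alpha't})\le g(\alpha')+\alpha'g'(\alpha')\le g(\rho\alpha).$$
Thus $Z=Z_{1/\rho}$ carries at most $g(1)\le H(s)$ nats.

Differentiating the Poisson weights gives $\tilde g'(\alpha)=\sum_xt_xI(W;Y_x|Z_\alpha)$, where $Y_x$ is a fresh label at $x$. This derivative is nonincreasing, because labels are independent given $W$. Using Pinsker's inequality, concavity of $\tilde g$, the comparisons above and Lemma 2 in turn,
$$\begin{aligned}2\sum_xt_x\,\mathrm{mmse}(W(x)|Z)&\le\tilde g'(1/\rho)\le2\rho\big[\tilde g(1/\rho)-\tilde g(1/(2\rho))\big]\\&\le2\rho\big[g(1)-g(1/(2\rho))\big]\le2\rho\log(2\rho)\,g'(1).\end{aligned}$$
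Substituting $g'(1)=e\,b(t)$ proves (10). ∎

The training inputs here are drawn in proportion to $\mu/s$, so points with a tight tolerance are sampled more often than they are tested.

## 4. APPLICATION: GAUSSIAN PROCESS CLASSIFIERS

Let $W(x)=\ell(G(x))$, where $\ell(u)=1/(1+e^{-u})$ and $G$ is a Gaussian process. Although $W$ need not be log-concave, the link changes the entropy of a sample by a sum of one-point terms.

**Corollary 2** Suppose that $EG(x)^2\le\tau^2$ for all $x\in\mathcal X$, and let $q=\min\{\tau^2/4,\tau\}$. Then, for every $\mu$ and $\epsilon>0$,
$$R\Big(\frac{2e}{\pi}\,e^{q}\epsilon\Big)\le J(\epsilon)\le R(\epsilon).$$

**Proof.** We have $4\ell'(u)=\cosh^{-2}(u/2)\ge e^{-\min\{u^2/4,|u|\}}$. A change of variables gives
$$h(W_S)\ge h(G_S/4)-q|S|. \tag{11}$$
Hence $J_{G/4}(e^q\epsilon)\le J_W(\epsilon)$. Since $\ell$ is $\frac14$-Lipschitz, $R_W\le R_{G/4}$. Apply Theorem 2 to $G/4$. ∎

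The Gaussian example of [1] has $G(x)=2x^T\theta/\sigma^2$ with $\theta\sim\mathcal N(0,I/d)$. For large $d$, its data have norm close to $\sigma\sqrt d$. Take $\mathcal X$ to be the sphere of that radius, so that $\tau=2/\sigma$. For every fixed data distribution on this sphere, and in every dimension, the interpolation bound is accurate to a factor $(2e/\pi)e^{1/\sigma^2}$.

For uniform $\mu$ the bound has a closed form. Let $h_1$ be the entropy of a single value $W(x)$. Then
$$J(\epsilon)=d\,\big[h_1-\log(e\epsilon)\big]_+ .$$
For the upper bound, take $s\equiv\epsilon$ and use subadditivity, noting that more than $d$ samples have no density. For the lower bound, average over a uniformly random orthogonal frame, whose samples are independent, and apply Jensen's inequality to $\log s$.

Observing $\theta$ in white Gaussian noise at rate $r$ leaves $G(x)/4$ with standard deviation $e^{-r/d}/(2\sigma)$. Together with (11), this gives
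$$d\left[\log\frac{\sqrt{\pi/(2e)}\;e^{-1/\sigma^2}}{\sigma\epsilon}\right]_+\ \le\ R(\epsilon)\ \le\ d\left[\log\frac{\sqrt{2/\pi}}{\sigma\epsilon}\right]_+ .$$
The two numerical constants are about $0.760$ and $0.798$.

This example also shows why the tolerance must be tied to the data distribution. The interpolation points in [1] are rescaled freely to maximize entropy, which produces a bound independent of $\sigma$. Yet for large $\sigma$, the constant rule $\hat W=\frac12$ meets any fixed tolerance with no data.

We have not determined the best constant in (1) over all log-concave priors. By Theorems 2 and 3, it lies between $2e/\pi$ and $2e^{\gamma+1/2}$.

## 5. REFERENCES

[1] M. Nokleby, A. Beirami, and R. Calderbank, "A rate-distortion framework for supervised learning," *Proc. IEEE MLSP*, 2015.

[2] M. Nokleby, A. Beirami, and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv:1605.02268, 2016.

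[3] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," arXiv:2105.04180, 2021.

[4] H. J. Jeon, Y. Zhu, and B. Van Roy, "An information-theoretic framework for supervised learning," arXiv:2203.00246, 2022.

[5] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," *Entropy*, vol. 20, 2018.

[6] J.-J. Xiao and Z.-Q. Luo, "Compression of correlated Gaussian sources under individual distortion criteria," *Proc. Allerton Conf.*, 2005.

[7] S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang, "On the Gaussian-quadratic rate-distortion function for vector sources with individual distortion constraints," arXiv:2607.09545, 2026.

[8] M. C. Shewry and H. P. Wynn, "Maximum entropy sampling," *J. Appl. Statist.*, vol. 14, 1987.

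[9] A. Nikolov, "Randomized rounding for the largest simplex problem," *Proc. STOC*, 2015.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[11] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[12] C. Borell, "Complements of Lyapunov's inequality," *Math. Ann.*, vol. 205, 1973.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[15] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.

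[16] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[19] T. Kawabata and A. Dembo, "The rate-distortion dimension of sets and measures," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[20] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *Proc. SODA*, 2012.

[21] A. Kipnis, Y. C. Eldar, and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
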